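# An Elementary Efficiency Analysis for the Simulation of Exponential Integrals of Hölder Continuous Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the bias and efficiency theorems of Liu and Xu for the simulation of $P(\int_T e^{\sigma(t)f(t)+\mu(t)}dt>e^b)$. Here $f$ is a Gaussian field satisfying their Hölder conditions with exponent $\beta$, and $T$ is a compact set with positive measure near each of its points. The proof uses convexity and finite-dimensional calculus. For $b\ge1$ and $0<\eta\le1$, a lattice of mesh $1/N$ has relative bias less than $\eta$ once $N^\beta\ge\kappa\eta^{-1}b(b+|\log\eta|^{1/2})$. If $f$ is a single normal variable multiplied by a non-constant sign, then $b$ must stay away from one critical level, at which the original statement can fail.

## 1. INTRODUCTION

Let $\{f(t):t\in T\}$ be a continuous, centered Gaussian field of unit variance on a compact set $T\subset R^d$, and let $\mu$ and $\sigma>0$ be deterministic functions. We write

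$$X(t)=\sigma(t)f(t)+\mu(t),\qquad \mathcal I(T)=\int_Te^{X(t)}dt,\qquad w(b)=P(\mathcal I(T)>e^b).$$

The algorithm of [Liu and Xu 2014a] computes $w(b)$ by replacing the integral with a Riemann sum and applying importance sampling to that sum. Two theorems justify it. The first bounds the relative bias on a lattice of polynomial size, and the second shows that the estimator is weakly efficient. Our purpose is to prove both by elementary means.

### 1.1. Motivations

Probabilities of the form $w(b)$ occur in the risk analysis of large lognormal portfolios and in the pricing of Asian options. The fields in these models are often rough, so the available approximations for smooth fields do not apply. The algorithm of Liu and Xu handles such fields and is simple to describe. Its bias analysis, however, rests on several deep results about Gaussian measures, and it is natural to ask whether they are needed.

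### 1.2. Literature and contribution

For smooth fields, [Liu 2012] finds the asymptotics of $w(b)$ and [Liu and Xu 2014b] constructs efficient estimators. The analogous simulation problem for suprema is treated in [Adler et al. 2012; Li and Liu 2015].

For integrals of Hölder continuous fields, the only proof known to us is that of [Liu and Xu 2014a]. It divides the bias into the probability that the Riemann sum is inaccurate and the probability that $\log\mathcal I(T)$ falls in a narrow window around $b$. The first is bounded through a change of measure, Dudley's entropy bound and the Borell–TIS inequality. The second is bounded through the density theorem of [Liu and Xu 2013] and the inequality of [Ehrhard 1983].

We keep this division and use none of these five tools. Our starting point is that

$$F(x)=\log\int_Te^{x(t)}dt$$

is a convex functional, by Hölder's inequality.

For the first probability, we write each of the true and discretized fields as a convex combination of the other and a Gaussian field of bounded variance. No modulus of continuity of the sample paths is then required.

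For the second, we dilate a fixed finite number of Gaussian coordinates. Off a very unlikely event, convexity forces the dilation to carry $F$ across the window. A computation in polar coordinates handles the unlikely event.

Conditioning on all but finitely many coordinates and working along rays is an instance of the fibering method; see [Davydov and Lifshits 1985]. Related window estimates for maxima and other convex functions appear in [Tsirelson 1975; Vijaykumar 2026; Chernozhukov and Koike 2026]. Our variance bound is a condensed form of the argument by Jensen's inequality in [Liu and Xu 2014a], and that idea is theirs. No result of these works is assumed below.

Section 2 recalls the algorithm and states the theorems. Section 3 shows by example that the original statements need the qualifications made here. The theorems are proved in Section 4, and the lemmas in Section 5.

## 2. MAIN RESULTS

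### 2.1. Preliminaries

*Definition 2.1.* An unbiased estimator $L_b$ of a probability $p(b)\to0$ is *weakly efficient* if $\log EL_b^2/(2\log p(b))\to1$ as $b\to\infty$.

Let $\mathrm{mes}$ denote Lebesgue measure, and let $\mathrm{mes}(T)>0$. Throughout, every ball centered in $T$ is taken to meet $T$ in positive measure. This can always be arranged by deleting a null set, which changes neither the integral nor its Riemann sums. It makes $\sigma_T=\max_T\sigma$ the essential supremum of $\sigma$, and it is used tacitly in the proof of Lemma 4.3 of [Liu and Xu 2014a].

The conditions on the field are those of that paper. For some $\delta,\kappa_H>0$ and $\beta\in(0,1]$:

- **A1** The paths of $f$ are almost surely continuous, $Ef(t)=0$, and $Ef^2(t)=1$.
- **A2** If $|s-t|<\delta$, then $|\mu(t)-\mu(s)|+|\sigma(t)-\sigma(s)|\le\kappa_H|t-s|^\beta$.
- **A3** If $|s-s'|<\delta$ and $|t-t'|<\delta$, then the covariance $\Gamma$ of $f$ satisfies $|\Gamma(t,s)-\Gamma(t',s')|\le\kappa_H(|t-t'|^{2\beta}+|s-s'|^{2\beta})$.

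Since $E(f(t)-f(s))^2=2(\Gamma(t,t)-\Gamma(t,s))$, there is a constant $K$ such that

$$\|X(t)-X(s)\|_{L^2(P)}\le K|t-s|^\beta\quad\text{for all }s,t.\tag{1}$$

For $|t-s|\ge\delta$ this uses only the boundedness of $\mu$ and $\sigma$.

### 2.2. The discretization and the change of measure

For a positive integer $N$, intersect $T$ with the cubes $\prod_{j=1}^d((k_j-1)/N,k_j/N]$, $k\in\mathbb Z^d$. Let $T_1,\dots,T_M$ be the intersections of positive measure, so that $M=O(N^d)$. The node $t_i$ of $T_i$ is the upper corner of its cube; any other point of the cube would also do. If nodes fall outside $T$, then $f,\mu,\sigma$ are understood to be given, and to satisfy A1–A3, on a fixed compact set containing $T$ and the nodes. Put

$$\mathcal I_M(T)=\sum_{i=1}^M\mathrm{mes}(T_i)e^{X(t_i)},\qquad w_M(b)=P(\mathcal I_M(T)>e^b).$$

For large $b$, let $u$ be the larger root of $(2\pi/\sigma_T)^{d/2}u^{-d/2}e^{u\sigma_T}=e^b$, and set $u_i=u-\mu(t_i)/\sigma_T$. Then $u_i\sim b/\sigma_T$, uniformly in $i$ and $N$. The change of measure and the estimator of Liu and Xu are

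$$\frac{dQ_M}{dP}=\frac1M\sum_{i=1}^Me^{u_if(t_i)-u_i^2/2},\qquad \tilde L_b=1_{\{\mathcal I_M(T)>e^b\}}\frac{dP}{dQ_M}.$$

### 2.3. The algorithm and efficiency results

To sample from $Q_M$, one picks an index $i$ uniformly, draws $f(t_i)$ from $N(u_i,1)$, and draws the other nodal values from their conditional law under $P$. The output $\tilde L_b$ has mean $w_M(b)$.

One degenerate class of fields needs separate mention.

*Definition 2.2.* We call $f$ a *sign field* if $f(t)=s(t)\zeta$ on $T$, where $\zeta$ is one standard normal variable and the deterministic function $s$ takes both of the values $\pm1$. Its *critical level* is $b_*=\min_{x\in R}F(\mu+x\sigma s)$. For a sign field, fix any $\gamma>0$ and let $\mathcal B=\{b\ge1:|b-b_*|\ge\gamma\}$. For every other field, let $\mathcal B=[1,\infty)$.

There are no sign fields on a connected $T$, and $\mathcal B$ always contains all large $b$. The next two theorems carry the same numbers as their counterparts in [Liu and Xu 2014a].

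**THEOREM 2.3.** *Under A1–A3, there is a constant $\kappa>0$ such that, whenever $b\in\mathcal B$, $0<\eta\le1$ and*

$$N^\beta\ge\kappa\,\eta^{-1}b\,\big(b+|\log\eta|^{1/2}\big),\tag{2}$$

*we have*

$$\frac{|w_M(b)-w(b)|}{w(b)}\le\frac\eta2.$$

**THEOREM 2.4.** *Under A1–A3, let $N=N(b)$ satisfy (2) for some $\eta\in(0,1]$, which may depend on $b$. Then*

$$\lim_{b\to\infty}\frac{\log E^{Q_M}\tilde L_b^2}{2\log w_M(b)}=1.$$

*Remark 2.5.* The lattice size prescribed by Liu and Xu is

$$N^\beta=\kappa_0|\log\eta|\,\eta^{-1}b^{2(1+\epsilon)}.\tag{3}$$

Fix any $\eta_0<1$. For $\eta\le\eta_0$ and $b\ge1$, the quantity $b(b+|\log\eta|^{1/2})$ is at most a constant times $|\log\eta|\,b^2$. Hence (3) implies (2) when $\kappa_0$ is large, and their theorems follow, even with $\epsilon=0$.

## 3. EXAMPLES

The following examples show that the qualifications in Section 2 cannot be dropped from the original statements. They play no part in the proofs. In each, $\zeta$ is standard normal.

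*In (3), $\eta$ must stay away from 1.* Take $T=[0,1]$, $f\equiv\zeta$, $\sigma\equiv1$ and $\mu(t)=t$. Whatever $\kappa_0$ and $b$ are, some $\eta\in(0,1)$ gives $N=1$ in (3). Then $\mathcal I_M(T)=e^{1+\zeta}$ and $\mathcal I(T)=(e-1)e^\zeta$, so $w_M(b)/w(b)\to\infty$.

*The critical level must be excluded.* Take $T=[0,1]\cup[2,3]$ and $\sigma\equiv1$. Let $(f,\mu)$ equal $(\zeta,2-t)$ on the first interval and $(-\zeta,4-t)$ on the second. Conditions A1–A3 hold with $\beta=\delta=1$, and $b_*=\log(2e^2-2e)>1$. Moreover,

$$\mathcal I(T)=e^{b_*}\cosh\zeta,\qquad \mathcal I_M(T)=\frac{\mathcal I(T)}{N(e^{1/N}-1)}.$$

Thus $w(b_*)=1$, while $1-w_M(b_*)\ge P(\cosh\zeta\le1+1/(2N))$, which is of order $N^{-1/2}$. Under (3), this exceeds $\eta$ for all small $\eta$.

*The value $\sigma_T$ must be the essential supremum.* Take $T=[0,1]\cup\{2\}$, $f\equiv\zeta$ and $\mu\equiv0$, with $\sigma=1$ on $[0,1]$ and $\sigma(2)=2$. Using $\sigma_T=2$ gives $u\sim b/2$ and $E^{Q_M}\tilde L_b^2=e^{u^2}P(\zeta>b+u)$. The limit in Theorem 2.4 would then be $7/8$.

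## 4. PROOF OF THE THEOREMS

Each lemma is stated where it is first needed and proved in Section 5. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $T,f,\mu,\sigma$ and $\gamma$, but not on $b,h,N$ or $\eta$.

**PROOF OF THEOREM 2.3.** Let $Y=X(t_i)$ on $T_i$, and let $Y=X$ on the remaining null set. Then $F(X)=\log\mathcal I(T)$ and $F(Y)=\log\mathcal I_M(T)$. With $\lambda=N^{-\beta}\le1$, define

$$Z_1=X+\frac{Y-X}{\lambda},\qquad Z_2=Y+\frac{X-Y}{\lambda}.$$

By (1), the means and variances of these Gaussian fields are bounded uniformly in $t$ and $N$. Also,

$$Y=(1-\lambda)X+\lambda Z_1,\qquad X=(1-\lambda)Y+\lambda Z_2.$$

Let $0<h\le b$, and suppose that $F(Z_1)$ and $F(Z_2)$ are at most $h/\lambda$. Convexity gives $F(Y)\le(1-\lambda)F(X)+h$ and $F(X)\le(1-\lambda)F(Y)+h$. Therefore

$$F(X)\le b-h\ \Longrightarrow\ F(Y)\le b\ \Longrightarrow\ F(X)\le b+h.$$

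It follows that

$$|w_M(b)-w(b)|\le P(b-h<F(X)\le b+h)+\sum_{j=1}^2P\big(F(Z_j)>hN^\beta\big).\tag{4}$$

Three lemmas compare the right-hand side with $w(b)$.

**LEMMA 4.1.** *Let $Z$ be a measurable Gaussian field on $T$ with $EZ(t)\le m$ and $\mathrm{Var}\,Z(t)\le v^2$, where $v>0$. There is a constant $C$, depending only on $m$, $v$ and $\mathrm{mes}(T)$, such that*

$$P(F(Z)>x)\le Ce^{-x^2/(4v^2)}\quad\text{for all }x\ge0.$$

**LEMMA 4.2.** *Under A1–A3, $\liminf_{b\to\infty}b^{-2}\log w(b)\ge-1/(2\sigma_T^2)$, and $w(b)\ge ce^{-b^2/\sigma_T^2}$ for all $b\ge1$.*

**LEMMA 4.3.** *Under A1–A3, there is $h_0\in(0,1)$ such that, for $b\in\mathcal B$ and $0<h\le h_0/b$,*

$$P(b-h<F(X)\le b+h)\le Cbh\,w(b).$$

Inserting these bounds into (4), we find constants $c_1>0$ and $C_1\ge1/h_0$ such that

$$\frac{|w_M(b)-w(b)|}{w(b)}\le C_1bh+C_1\exp\left(\frac{b^2}{\sigma_T^2}-c_1h^2N^{2\beta}\right),\qquad 0<h\le h_0/b.$$

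Choose $h=\eta/(4C_1b)$, so that the first term is $\eta/4$. By (2),

$$h^2N^{2\beta}\ge\left(\frac{\kappa}{4C_1}\right)^2\big(b^2+|\log\eta|\big).$$

Since $b\ge1$, the second term is at most $\eta/4$ as soon as $c_1(\kappa/(4C_1))^2\ge1+\sigma_T^{-2}+\log(4C_1)$. ■

**PROOF OF THEOREM 2.4.** Let $\bar\sigma=\max\{\sigma_T,\sigma(t_1),\dots,\sigma(t_M)\}$ and $p=\min_iu_i/\bar\sigma$. As $b\to\infty$, (2) forces $N\to\infty$. Hence $\bar\sigma\to\sigma_T$ and $p\sim b/\sigma_T^2$.

Take $b$ so large that $p\ge1$. Since $0<p\sigma(t_i)\le u_i$, we have $e^{p\sigma(t_i)f(t_i)}\le1+e^{u_if(t_i)}$ for either sign of $f(t_i)$. Also, $\mu$ is bounded and $\mathrm{mes}(T_i)\le N^{-d}\le C/M$. On the event $\{\mathcal I_M(T)>e^b\}$, Jensen's inequality therefore gives

$$1+\frac1M\sum_{i=1}^Me^{u_if(t_i)}\ge\left(\frac1M\sum_{i=1}^Me^{\sigma(t_i)f(t_i)}\right)^p\ge(ce^b)^p.$$

For large $b$, this yields the deterministic bound

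$$\tilde L_b\le\frac{e^{\max_iu_i^2/2}}{(ce^b)^p-1}=e^{-(1+o(1))b^2/(2\sigma_T^2)}.$$

Theorem 2.3 gives $w_M(b)\ge w(b)/2$. Together with Lemma 4.2, we obtain

$$e^{-(1+o(1))b^2/\sigma_T^2}\le w_M(b)^2\le E^{Q_M}\tilde L_b^2\le e^{-(1+o(1))b^2/\sigma_T^2}.$$

Taking logarithms completes the proof. ■

## 5. PROOFS OF LEMMAS

**PROOF OF LEMMA 4.1.** For $p\ge1$, Jensen's inequality gives

$$Ee^{pF(Z)}\le\mathrm{mes}(T)^{p-1}\int_TEe^{pZ(t)}dt\le\mathrm{mes}(T)^pe^{pm+p^2v^2/2}.$$

If $x\ge v^2$, Markov's inequality with $p=x/v^2$ yields

$$P(F(Z)>x)\le e^{Cx-x^2/(2v^2)}\le Ce^{-x^2/(4v^2)}.$$

Enlarging $C$ covers $0\le x<v^2$. ■

**PROOF OF LEMMA 4.2.** Choose $t_*\in T$ with $\sigma(t_*)=\sigma_T$, and let $B=\{t\in T:|t-t_*|\le r\}$, a set of positive measure. By Jensen's inequality,

$$F(X)\ge\log\mathrm{mes}(B)+\frac1{\mathrm{mes}(B)}\int_BX(t)\,dt.$$

The right-hand side is normal, and by (1) its variance $v_r^2$ tends to $\sigma_T^2$ as $r\to0$. Hence $w$ is everywhere positive, and $\liminf b^{-2}\log w(b)\ge-1/(2v_r^2)$ for small $r$. Letting $r\to0$ proves the first claim. The second follows because $w$ is positive and non-increasing. ■

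The proof of Lemma 4.3 needs one finite-dimensional estimate.

**LEMMA 5.1.** *Let $\xi$ be standard normal in $R^n$ with $n\ge2$. Let $a:T\to R^n$ be continuous, with values spanning $R^n$. There is a constant $C$, depending only on $a$ and $T$, such that for every continuous function $y$ on $T$ and every interval $J$,*

$$P\left(\int_Te^{y(t)+a(t)\cdot\xi}dt\in J\right)\le C\,\mathrm{mes}(J)\int_Te^{-y(t)}dt.$$

**PROOF.** Write $g(x)=\int_Te^{y+a\cdot x}dt$, $D=\int_Te^{-y}dt$ and $\alpha=\max_T|a|$. The function $\theta\mapsto\int_T|a\cdot\theta|\,dt$ is positive and continuous on the unit sphere, so it is bounded away from zero there. For $|x|\le k$ and $|\theta|=1$, the Cauchy–Schwarz inequality gives

$$\partial_\theta^2g(x)=\int_T(a\cdot\theta)^2e^{y+a\cdot x}dt\ge\frac{e^{-\alpha k}}{D}\left(\int_T|a\cdot\theta|\,dt\right)^2\ge\frac{ce^{-\alpha k}}{D}=:m_k.$$

Use polar coordinates $x=x_0+r\theta$ about a minimizer $x_0$ of $g$ on the ball $\{|x|\le k\}$. Along each segment from $x_0$ within the ball, $\partial_rg$ is nonnegative at $r=0$, so $\partial_rg\ge m_kr$. Since $r\le2k$ and $n\ge2$,

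$$r^{n-1}\le(2k)^{n-2}m_k^{-1}\,\partial_rg.$$

Integrating in $r$ over $\{g\in J\}$, and then in $\theta$, we get

$$\mathrm{mes}\{x:|x|\le k,\ g(x)\in J\}\le Ck^{n-2}e^{\alpha k}D\,\mathrm{mes}(J).$$

On the shell $k-1\le|x|\le k$, the density of $\xi$ is at most $e^{-(k-1)^2/2}$. Summing over $k=1,2,\dots$ proves the lemma. ■

**PROOF OF LEMMA 4.3.** We first split off a part of finite rank. By (1), there is a finite set $S\subset T$ such that

$$\min_{s\in S}\mathrm{Var}(X(t)-X(s))\le(\sigma_T/8)^2\quad\text{for all }t\in T.$$

Let $\xi=(\xi_1,\dots,\xi_n)$ be an orthonormal basis, in $L^2(P)$, of the span of $\{f(s):s\in S\}$. Unless the span of $\{f(t):t\in T\}$ is one-dimensional, we enlarge $S$ so that $n\ge2$. Write

$$X(t)=V(t)+a(t)\cdot\xi,\qquad a(t)=E[X(t)\xi].$$

The function $a$ is continuous, and its values on $S$ span $R^n$. The continuous Gaussian field $V$ has mean $\mu$ and is independent of $\xi$. Since orthogonal projection minimizes the residual variance, $\mathrm{Var}\,V(t)\le(\sigma_T/8)^2$. None of these objects depends on $b$ or $h$.

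Take $h_0=1/16$, or $h_0=\min\{1/16,\gamma/2\}$ for a sign field, and let

$$W=\{b-h<F(X)\le b+h\},\qquad A=\{F(V)\le b/2\}.$$

*The contribution of $A$.* Put $\rho=4h/b\le1/4$ and $X'=V+a\cdot\xi/(1-\rho)$, so that $X=(1-\rho)X'+\rho V$. On $A$, if $F(X')\le b+h$, then convexity gives

$$F(X)\le(1-\rho)(b+h)+\rho b/2\le b+h-\rho b/2=b-h.$$

The density of $\xi/(1-\rho)$ with respect to the law of $\xi$ is $(1-\rho)^ne^{(\rho-\rho^2/2)|x|^2}\le e^{\rho|x|^2}$. As $V$ is independent of $\xi$,

$$P(F(X)>b-h,\,A)\le P(F(X')>b+h,\,A)\le E\big[e^{\rho|\xi|^2};F(X)>b+h,\,A\big].$$

Subtracting $P(F(X)>b+h,\,A)$ from both sides gives

$$P(W\cap A)\le E\big[e^{\rho|\xi|^2}-1;F(X)>b\big].$$

Now $4\rho\le1$ and $Ee^{|\xi|^2/4}=2^{n/2}$. By Jensen's inequality and Lemma 4.2,

$$E\big[e^{\rho|\xi|^2}\,\big|\,F(X)>b\big]\le\left(\frac{2^{n/2}}{w(b)}\right)^{4\rho}\le e^{Cbh}.$$

Since $bh\le1$, we conclude that $P(W\cap A)\le(e^{Cbh}-1)w(b)\le Cbh\,w(b)$.

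*The contribution of $A^c$ when $n\ge2$.* Lemma 4.1 gives $P(A^c)\le Ce^{-4b^2/\sigma_T^2}$. The variable $\int_Te^{-V}dt$ has a finite second moment, because $Ee^{-2V(t)}$ is bounded. Apply Lemma 5.1 conditionally on $V$, with $J=(e^{b-h},e^{b+h}]$, and then use the Cauchy–Schwarz inequality and Lemma 4.2:

$$P(W\cap A^c)\le Che^b\,E\left[\int_Te^{-V}dt;\,A^c\right]\le Ch\,e^{b-2b^2/\sigma_T^2}\le Ch\,w(b).$$

*The contribution of $A^c$ when $n=1$.* Here $V=\mu$ and $|a|=\sigma$. The event $A^c$ is empty unless $b<2F(\mu)$, so only bounded $b$ matter.

The map $x\mapsto F(\mu+ax)$ is the logarithm of a smooth function with positive second derivative. If $a$ has constant sign, this map is a diffeomorphism of the real line. Otherwise $f$ is a sign field, and the map sends each side of its minimizer diffeomorphically onto $(b_*,\infty)$. Thus $w$ is continuously differentiable, except at $b_*$ in the second case.

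The intervals $[b-h,b+h]$ under consideration lie in a fixed compact set, which avoids $b_*$ in the second case. Hence $P(W)\le Ch\le Ch\,w(b)$, since $w$ is bounded away from zero for bounded $b$.

Adding the contributions of $A$ and $A^c$ completes the proof. ■
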